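\documentclass[a4paper,11pt]{article}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\DO}{\mathrm{DO}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\lel}{\lesssim_{\log}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\app}{app}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Minimax optimal fair functional classification without demographics}
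\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fair classification of functional data when the sensitive feature is never observed, either in training or at prediction. Within each sensitive group and class, the curves are Gaussian with unknown mean and covariance. The groups need not be separated. We construct a classifier whose disparity of opportunity is at most a prescribed $\delta$ with high probability, and we determine the minimax excess risk up to logarithmic factors. Under a margin condition, it is $n^{-1/2}\delta^{-6}+d^2/(n\delta^4)$ for $d$ features, and $n^{-1/2}\delta^{-6}+\delta^{-2}(n\delta^2)^{-s/(s+1)}$ for curves of smoothness $s$ with unknown eigenfunctions. For a fixed small $\delta$, recording the sensitive feature in the training sample does not improve this rate. Without the feature, no method is uniformly fair and consistent below the tolerance $n^{-1/12}\vee n^{-s/(4s+2)}$. The main tool is an estimator of the disparity of any given classifier, whose bias is quadratic in the error of recovering the latent groups, uniformly as the groups merge.
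\end{abstract}

\section{Introduction}

Classification of Gaussian curves is a basic problem of functional data analysis \citep[e.g.][]{DH12,BCT18}. \citet{HXLY25} introduced fairness constraints into this problem. They derived the fair Bayes optimal classifier, and proved fairness and risk guarantees for a plug-in version of it. Their method uses the sensitive feature to fit the model, to calibrate the thresholds and to classify a new curve. In medical and survey data, this feature is often withheld. What can be done when it is missing even from the training sample is among the questions they leave open.

Much is known when the sensitive feature is missing only at prediction \citep[e.g.][]{ZCD24a,HZ24}. When it is missing throughout, a common approach is to control the loss on the worst subpopulation \citep{HSNL18,L20}, which does not enforce a prescribed disparity. Without a model, disparities are only partially identified, even with proxies \citep{KMZ22}. \citet{LB26} treat the sensitive feature as the latent class of a mixture and fit it by the EM algorithm. They study identifiability and the accuracy of class recovery at known parameters. We are not aware of a minimax theory for this setting.

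The closest technical work concerns Gaussian mixtures. \citet{KMV10} show that six moments identify a univariate mixture of two Gaussians. \citet{HP15} prove that order $\epsilon^{-12}$ observations are necessary and sufficient for its parameters, and they learn the components in $\R^d$ in total variation from about $\epsilon^{-36}d^{30}$ observations. Sharp dependence on the dimension is known for mixtures with a common covariance \citep{DWYZ23,B26}, and the recent preprint \citet{Sep26} gives separation-dependent rates for location-scale mixtures. Recovering the components does not settle the fair classification problem. A bound obtained by plugging them in is linear in their total variation error, whereas we show that the dimension enters the optimal excess risk only through the square of that error.

\subsection{List of contributions}

Firstly, we show how to audit a classifier without demographics (Theorem~\ref{thm:audit}). Its disparity can be estimated with a stochastic error that does not depend on the dimension, and a bias of second order. The two Gaussian groups are arbitrary: we impose no bound on their means, condition numbers or separation.

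Secondly, we give a classifier that is $\delta$-fair with high probability for every $n$ and $\delta$ (Theorem~\ref{thm:fair}), and we bound its excess risk (Theorem~\ref{thm:risk} and Corollary~\ref{cor:fun}). For fixed $\delta$, it is consistent without any condition on the covariance spectra.

Finally, we prove lower bounds that match, up to logarithmic factors, jointly in the sample size, the tolerance, and the dimension or smoothness (Theorem~\ref{thm:lower}).

\medskip\noindent\textbf{Notation.} For a signed measure $\nu$, write $\nu f=\int f\,\mathrm d\nu$, and let $\|\nu\|_1$ be the total mass of $|\nu|$. Densities on $\R^d$ are denoted by the corresponding lower-case letters. Positive constants $c,C$ may change between lines. They depend only on the constants in the assumptions in force, and never on $n,d,\delta$. We write $a\lesssim b$ if $a\le Cb$, $a\asymp b$ if $a\lesssim b\lesssim a$, and $a\lel b$ if $a\le Cb\log^Cn$. Throughout, $n\ge3$ and $\delta\in(0,1]$.

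\section{Fair Bayes optimal classifier without demographics}

\subsection{Problem setup}

Let $X\in L^2([0,1])$ be a functional feature, $A\in\{0,1\}$ a sensitive feature and $Y\in\{0,1\}$ a label. We observe $n$ independent copies of $(X,Y)$ only. Let $P_{a,y}$ be the law of $X$ given $(A,Y)=(a,y)$, let $M_y$ be its law given $Y=y$, and let $Q$ be its marginal law. Put $\pi_{a,y}=\prob(A=a,Y=y)$, $\pi_y=\prob(Y=y)$ and
\[
U=\pi_1M_1-\pi_0M_0,\qquad V=P_{1,1}-P_{0,1}.
\]
A randomised classifier is a measurable map $f:L^2([0,1])\to[0,1]$, giving the probability of predicting $1$. Its misclassification error and its disparity of opportunity \citep{HPS16} are
\[
R(f)=\pi_1-Uf,\qquad \DO(f)=Vf.
\]
We call $f$ \emph{$\delta$-fair} if $|\DO(f)|\le\delta$. The benchmark is $R^\star_\delta=\inf\{R(f):f\text{ is $\delta$-fair}\}$. Neither notion depends on which group is labelled $1$.

Write $\psi_\tau=\mathrm d(U-\tau V)/\mathrm dQ$. The following is a standard consequence of Lagrange duality \citep[cf.][]{ZCD24a,HZ24,HXLY25}.

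\begin{proposition}\label{prop:bayes}
There are a $\delta$-fair $f^\star$ with $R(f^\star)=R^\star_\delta$, and $\tau^\star\in[-1/\delta,1/\delta]$, such that $f^\star=\ind\{\psi_{\tau^\star}>0\}$ wherever $\psi_{\tau^\star}\ne0$. For every classifier $f$,
\begin{equation}\label{eq:identity}
R(f)-R^\star_\delta=Q\big(|f-f^\star|\,|\psi_{\tau^\star}|\big)+|\tau^\star|\delta-\tau^\star\DO(f).
\end{equation}
\end{proposition}

The first term on the right is the fairness-aware excess risk of \citet{ZCD24b}. The remaining terms charge linearly for any unused part of the tolerance. The disparity of a fitted classifier must therefore be known more precisely than its decision boundary.

\begin{remark}[Other disparity measures]
All results below hold for predictive disparity, by replacing $Y$ with $1-Y$ and $f$ with $1-f$. They cannot hold for demographic disparity. To see this, let $P_{0,y}=P_{1,y}$ and $\pi_1=1/2$. If $A$ is independent of $Y$, every classifier has demographic disparity $0$. If instead $\prob(A=Y\mid Y)=3/5$, the demographic disparity of $f$ is $\{1-2R(f)\}/5$. The law of $(X,Y)$ is the same in both cases.
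\end{remark}

\subsection{Auditing a classifier without the sensitive feature}

When the $P_{a,y}$ are Gaussian, finitely many scores of a curve in class $1$ follow a mixture of two Gaussians. The disparity of a classifier based on these scores is a functional of the two components. Define
\begin{equation}\label{eq:rate}
\epsilon_n=\epsilon_n(d,\delta)=\frac1{\sqrt n\,\delta^6}+\frac{d^2}{n\delta^4}.
\end{equation}

\begin{theorem}[Auditing]\label{thm:audit}
Let $G_0,G_1$ be nondegenerate Gaussian laws on $\R^d$, and let $w\in[C_p,1-C_p]$ for a known $C_p>0$. Suppose that we observe $n$ draws from $M=wG_1+(1-w)G_0$, and that $C\epsilon_n\log^Cn\le1$ for a sufficiently large $C$. There is a procedure that uses the first half of the sample and, with probability at least $1-n^{-2}$, does one of the following.
\begin{enumerate}
\item[(a)] It certifies, correctly, that $\|G_1-G_0\|_1\le\delta$.
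\item[(b)] It returns $\wh w$ and Gaussian laws $\wh G_0,\wh G_1$ such that, after possibly exchanging the labels of the true components,
\[
|\wh w-w|\lel\sqrt{\epsilon_n},\qquad \|\wh G_a-G_a\|_1\lel\delta\sqrt{\epsilon_n},\quad a\in\{0,1\}.
\]
\end{enumerate}
In case (b), take at most $n^2$ classifiers on $\R^d$, chosen independently of the second half. That half yields estimates $\wh D(f)$ such that, with conditional probability at least $1-n^{-2}$, all these classifiers satisfy
\[
|\wh D(f)-(G_1-G_0)f|\lel\delta\epsilon_n.
\]
\end{theorem}

The procedure and the proof are in Appendix~\ref{app:audit}. The estimate $\wh D(f)$ is a one-step correction \citep[e.g.][]{BKRW93} of $(\wh G_1-\wh G_0)f$. The difficulty is that the Fisher information degenerates, at several different rates, as the groups merge. We construct norms in which the map from the parameters to the first six cumulants has a Lipschitz inverse and a quadratic remainder. The constants depend on neither the dimension nor the separation.

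\subsection{A fair classifier for latent Gaussian groups}

Let $\Pi x=(\langle x,e_j\rangle_{L^2})_{j\le d}$, where $e_1,\dots,e_d$ are orthonormal. They are either fixed or computed from a separate part of the sample. Algorithm~\ref{alg} works with the scores $\Pi X_i$, and each of its estimation steps uses its own fixed fraction of the data. Its constants $C_0$ and $C_1$ are sufficiently large and depend only on the constant $C_p$ in Assumption~\ref{a:gauss}. We choose $C_1$ first.

\begin{algorithm}[ht]
\caption{Fair classification with latent groups.}\label{alg}
\textbf{Input:} data $(\Pi X_i,Y_i)$ and tolerance $\delta$. If $C_0\epsilon_n\log^{C_0}n>1$, output $\wh f=0$.

\smallskip
\textbf{S1.} Estimating $U$ and $V$.

Let $\wh\pi_y$ be the class frequencies and $\wh M_y$ the estimates of Lemma~\ref{lem:density}. Put $\wh U=\wh\pi_1\wh M_1-\wh\pi_0\wh M_0$.

Apply Theorem~\ref{thm:audit} to class $1$. In case (a), output $\wh f=\ind\{\wh u>0\}$. In case (b), put $\wh V=\wh G_1-\wh G_0$.

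\smallskip
\textbf{S2.} Calibrating the threshold.

For integers $|k|\le n$, put $\tau_k=8k/(n\delta)$, $f_k=\ind\{\wh u>\tau_k\wh v\}$ and $\wh D_k=\wh D(f_k)$.

Put $\epsilon_D=C_1\delta\epsilon_n\log^{C_1}n$. If $|\wh D_0|\le\delta-\epsilon_D$, output $\wh f=f_0$.

If $\wh D_0>\delta-\epsilon_D$, take the least $k\ge1$ with $\wh D_k\le\delta-\epsilon_D$. Output $\wh f=\vartheta f_{k-1}+(1-\vartheta)f_k$, where $\vartheta\wh D_{k-1}+(1-\vartheta)\wh D_k=\delta-\epsilon_D$.

If $\wh D_0<-(\delta-\epsilon_D)$, do the same with $(f_{-k},-\wh D_{-k})$ in place of $(f_k,\wh D_k)$.

If any step is infeasible, output $\wh f=0$.
\end{algorithm}

\section{Theoretical properties}

We use three assumptions. Only the first is needed for fairness and consistency.

\begin{assumption}[Gaussian groups]\label{a:gauss}
For $a,y\in\{0,1\}$, we have $\pi_{a,y}\ge C_p$, and $P_{a,y}$ is Gaussian with an injective covariance operator $K_{a,y}$.
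\end{assumption}

\begin{assumption}[Margin]\label{a:margin}
For all $z>0$, we have $Q(|\psi_{\tau^\star}|\le z)\le C_Mz$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
Let $(\lambda_j,\phi_j)$ be the ordered eigenpairs of the covariance operator $K$ of $X$, and put $\zeta_j=\lambda_j^{-1/2}\langle X-\E X,\phi_j\rangle_{L^2}$. There are $\alpha>1$, $s>0$ and $C_L\ge1$ such that $C_L^{-1}j^{-\alpha}\le\lambda_j\le C_Lj^{-\alpha}$. Under each $P_{a,y}$, the mean $\nu$ and covariance $I+T$ of $(\zeta_j)$ satisfy $I+T\succeq C_L^{-1}I$ and
\[
\sum_{j>J}\nu_j^2+\sum_{j\vee k>J}T_{jk}^2\le C_L(J+1)^{-2s}\qquad\text{for all }J\ge0.
\]
\end{assumption}

Assumption~\ref{a:gauss} allows four different covariances, whereas \citet{HXLY25} take $K_{a,0}=K_{a,1}$. Assumption~\ref{a:margin} is the usual margin condition with exponent one, and holds if $\psi_{\tau^\star}(X)$ has a bounded density near zero. Appendix~\ref{app:common} verifies it for a family of models. In Assumption~\ref{a:smooth}, $s$ plays the role of $\beta-(\alpha+1)/2$ in \citet{HXLY25}. The eigenfunctions are unknown and no eigenvalue gaps are required.

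\begin{theorem}[Fairness guarantee]\label{thm:fair}
Under Assumption~\ref{a:gauss}, for all $n$, $d$ and $\delta$, the output of Algorithm~\ref{alg} satisfies $\prob\{|\DO(\wh f)|\le\delta\}\ge1-1/n$.
\end{theorem}

Let $\app(\Pi)=\inf\{R(f\circ\Pi):f\circ\Pi\text{ is $\delta$-fair}\}-R^\star_\delta$ be the cost of using only the scores.

\begin{theorem}[Excess risk control]\label{thm:risk}
Under Assumption~\ref{a:gauss}, with probability at least $1-1/n$,
\[
R(\wh f)-R^\star_\delta\le\app(\Pi)+C\sqrt{\epsilon_n}\log^Cn.
\]
If Assumption~\ref{a:margin} also holds, then with the same probability
\[
R(\wh f)-R^\star_\delta\le2\app(\Pi)+C\Big(\frac1{\sqrt n\,\delta^6}+\frac{d^2}{n\delta^4}\Big)\log^Cn.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:risk}. They also apply to features in $\R^d$, with $\Pi$ the identity and $\app(\Pi)=0$.

\begin{remark}[Consistency and singular groups]
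Fix $\delta$ and any orthonormal basis, and take $d=\lceil n^{1/3}\rceil$. By martingale convergence, $\E\{f^\star(X)\mid\Pi X\}\to f^\star(X)$ in $L^1$. Multiplying this classifier by a factor tending to one makes it $\delta$-fair. Hence $\app(\Pi)\to0$, and $\wh f$ is consistent under Assumption~\ref{a:gauss} alone. In infinite dimensions the laws of the two groups can be mutually singular. By the Feldman--H\'ajek theorem, this happens when one group has covariance $K_0$ and the other $2K_0$. Then $A$ is almost surely a function of $X$. In that case $R(\wh f)$ converges to the risk of the attribute-aware fair Bayes classifier of \citet{HXLY25}, although $A$ is never seen.
\end{remark}

For curves, let $\wh K$ be the average of $(X_{2i}-X_{2i-1})^{\otimes2}/2$ over a fixed fraction of the sample.

\begin{corollary}[Unknown eigenfunctions]\label{cor:fun}
Suppose that Assumptions~\ref{a:gauss}--\ref{a:smooth} hold. Let $e_1,\dots,e_d$ be the leading eigenfunctions of $\wh K$, with $d=\lceil(n\delta^2)^{1/(2s+2)}\rceil$. With probability at least $1-2/n$, the classifier $\wh f$ is $\delta$-fair and
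\[
R(\wh f)-R^\star_\delta\lel\epsilon_n^{\mathrm{fun}}:=\frac1{\sqrt n\,\delta^6}+\frac{(n\delta^2)^{-s/(s+1)}}{\delta^2}.
\]
\end{corollary}

The next theorem, proved in Appendix~\ref{app:lower}, shows that both rates are optimal up to logarithmic factors.

\begin{theorem}[Minimax lower bounds]\label{thm:lower}
Let $C_p\le1/5$, and let $C_M$ and $C_L$ be sufficiently large, the latter depending on $s$. There are $\delta_0,c>0$ such that, for all $n$ and all $\delta\le\delta_0$,
\[
\inf_{\wh f}\sup\ \prob\Big\{|\DO(\wh f)|>\delta\ \text{ or }\ R(\wh f)-R^\star_\delta\ge c\,(1\wedge\epsilon)\Big\}\ge\frac14
\]
in each of the following settings.
\begin{enumerate}
\item The supremum is over models on $\R^d$, $d\ge2$, satisfying Assumptions~\ref{a:gauss} and~\ref{a:margin}, and $\epsilon=\epsilon_n(d,\delta)$.
\item The supremum is over models satisfying Assumptions~\ref{a:gauss}--\ref{a:smooth}, and $\epsilon=\epsilon_n^{\mathrm{fun}}$.
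\item The supremum is as in setting 2, the training data also contain $A_1,\dots,A_n$, and $\epsilon=n^{-1/2}+n^{-s/(s+1)}$.
\end{enumerate}
The bounds remain true under the restriction $K_{a,0}=K_{a,1}$.
\end{theorem}

For fixed $\delta\le\delta_0$, Corollary~\ref{cor:fun} matches the lower bound in setting 3. Recording the sensitive feature of every training subject therefore gains at most logarithmic factors and constants depending on $\delta$. For shrinking $\delta$, we have $\epsilon_n^{\mathrm{fun}}\to0$ exactly when
\[
\delta\gg n^{-1/12}\vee n^{-s/(4s+2)}.
\]
Up to logarithmic factors, this is the smallest tolerance at which a fair method can be uniformly consistent without demographics. The two regimes meet at $s=1/4$.

The exponent $12$ has the same origin as in \citet{HP15}: two mixtures can share five moments. To obtain the rate $n^{-1/2}\delta^{-6}$, we need such pairs arbitrarily close together and with different disparities. We find them at a fold of the moment map. The exponent $s/(s+1)$ arises because the optimal classifier uses the difference between the group covariances to offset the disparity. The rates of \citet{HXLY25} concern classifiers that see $A$ at prediction, so they are not directly comparable with these.

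\section{Conclusion}

For two Gaussian groups, equality of opportunity can be enforced to a prescribed tolerance without observing group membership. We have determined the statistical cost of doing so, up to logarithmic factors.

Several limitations remain. Our procedure searches over large nets, and we make no claim of computational efficiency. We have not optimised the logarithmic factors, and Corollary~\ref{cor:fun} uses the value of $s$. The groups are identified through the Gaussian model, so the guarantee concerns the sensitive feature only if that feature indexes the two components. It would be interesting to treat more than two groups, and to find how much a few recorded sensitive features lower the critical tolerance.

\appendix
\section*{Appendices}

The known results that we use are stated as (T1)--(T9) in Appendix~\ref{app:tech}. A \emph{mixture} always has two nondegenerate Gaussian components, with weights $w_1=w$ and $w_0=1-w$ in $[C_p,1-C_p]$. The overlap of two laws is $\ov(G,G')=\int g\wedge g'$.

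\section{Proofs for the Bayes optimal classifier and calibration}

\begin{proof}[Proof of Proposition~\ref{prop:bayes}]
The set of pairs $(\DO(f),R(f))$ is convex, and it is compact by weak-$*$ compactness in $L^\infty(Q)$. So a minimiser $f^\star$ exists. Since $f=0$ is strictly feasible, there is a multiplier $\tau^\star$ such that $f^\star$ maximises $(U-\tau^\star V)f$ and $\tau^\star\DO(f^\star)=|\tau^\star|\delta$. This gives the form of $f^\star$ and \eqref{eq:identity}. Taking $f=0$ in \eqref{eq:identity} gives $|\tau^\star|\delta\le1$.
\end{proof}

Under Assumption~\ref{a:margin}, we have $Q|f-f^\star|\le C_Mz+z^{-1}Q(|f-f^\star||\psi_{\tau^\star}|)$ for every $z>0$. Optimising over $z$ and using \eqref{eq:identity},
\begin{equation}\label{eq:margin}
Q|f-f^\star|\le2\sqrt{C_M\{R(f)-R^\star_\delta\}}\qquad\text{for every $\delta$-fair }f.
\end{equation}

The next lemma holds on any feature space, with densities taken with respect to any dominating measure.

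\begin{lemma}\label{lem:cal}
Let $z\le1/8$ and $0\le\epsilon_D\le\delta/4$. Suppose that, for all measurable $g$ with $|g|\le1$,
\begin{equation}\label{eq:close}
|(\wh U-U)g|\le zQ|g|+z^2,\qquad|(\wh V-V)g|\le\delta(zQ|g|+z^2).
\end{equation}
Suppose also that $|\wh D_k-Vf_k|\le\epsilon_D$ for all $k$. Then step \textbf{S2}, run with this $\epsilon_D$, returns a $\delta$-fair $\wh f$. For every $\delta$-fair $f$,
\begin{equation}\label{eq:cal}
R(\wh f)-R(f)\le9zQ|\wh f-f|+9z^2+\frac{16\epsilon_D}\delta+\frac{24}{n\delta}.
\end{equation}
\end{lemma}

\begin{proof}
The classifier $f_k$ maximises $(\wh U-\tau_k\wh V)f$. In particular,
\begin{equation}\label{eq:uncon}
R(f_0)-R(f)\le(U-\wh U)(f-f_0)\le zQ|f-f_0|+z^2.
\end{equation}
This settles the case $|\wh D_0|\le\delta-\epsilon_D$. By symmetry it remains to treat $\wh D_0>\delta-\epsilon_D$.

Comparing $f_n$ with the zero classifier gives $\wh Vf_n\le\wh Uf_n/\tau_n\le\delta/4$. Hence $Vf_n\le\delta/2$ and $\wh D_n\le\delta-\epsilon_D$, so the index $k$ exists. By construction $V\wh f\in[\delta-2\epsilon_D,\delta]$. Now write
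\[
R(\wh f)-R(f)=(U-\tau_kV)(f-\wh f)+\tau_k(Vf-V\wh f).
\]
The last term is at most $16\epsilon_D/\delta$. Replacing $(U,V)$ by $(\wh U,\wh V)$ in the first term changes it by at most $9(zQ|f-\wh f|+z^2)$. After this replacement, the first term is at most $(\tau_k-\tau_{k-1})|\wh V(f-f_{k-1})|\le24/(n\delta)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:audit}}\label{app:audit}

Split the first half of the sample into three parts. Apply (T5) to the first part and take a nearly closest mixture to the result. With probability at least $1-n^{-3}$, this gives a pilot mixture $M^\circ$, with weights $w_a^\circ$ and components $G_a^\circ$, such that
\begin{equation}\label{eq:pilot}
\|M^\circ-M\|_1\le h,\qquad n^{-1/2}\le h\lel d/\sqrt n\le\delta^2\sqrt{\epsilon_n}.
\end{equation}
By the hypothesis on $\epsilon_n$, we may assume that $h$ is smaller than any given constant. The procedure branches on the overlap of the pilot components.

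\subsection{Well-separated components}

The matching step in the following lemma is similar to Appendix B of \citet{DKS17}.

\begin{lemma}\label{lem:sep}
There is $o_0>0$ with the following property. If two mixtures satisfy $\ov(G_0,G_1)\le o_0$ and $\|M-M'\|_1\le o_0$, then after relabelling,
\[
|w-w'|+\sum_a\|G_a-G_a'\|_1\lesssim\|M-M'\|_1.
\]
\end{lemma}

\begin{proof}
Fix a small $u\le C_p/3$. By (T2), we can choose $o_0\le u$ so small that $G_0$ and $G_1$ cannot be joined by a chain of Gaussians with at most three steps, each of overlap at least $u$.

We have $\int(w_ag_a)\wedge m'\ge w_a-o_0\ge2u$. So each $G_a$ has overlap at least $u$ with a component of $M'$, and these two components are different. Label them $G_a'$. Each of $G_0,G_0'$ then has overlap at most $u$ with each of $G_1,G_1'$.

Put $\nu_a=w_ag_a-w_a'g_a'$, so that $\|\nu_a\|_1\asymp|w-w'|+\|G_a-G_a'\|_1$. We have
\begin{equation}\label{eq:sep1}
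\|\nu_0\|_1+\|\nu_1\|_1\le\|\nu_0+\nu_1\|_1+2\int|\nu_0|\wedge|\nu_1|,
\end{equation}
and the right side is at most $9u$. For small $u$, (T1) and (T4) now give $\|\nu_a/g_a\|_{L^2(G_a)}\lesssim\|\nu_a\|_1$. Since $G_a(g_a\le g_{1-a})\le o_0$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:sep2}
\int|\nu_0|\wedge|\nu_1|\le\sum_a\int_{\{g_a\le g_{1-a}\}}|\nu_a|\lesssim\sqrt{o_0}\,(\|\nu_0\|_1+\|\nu_1\|_1).
\end{equation}
For small $o_0$, this term is absorbed into the left side of \eqref{eq:sep1}.
\end{proof}

If $\ov(G_0^\circ,G_1^\circ)\le o_0$, the procedure returns the pilot. Claim (b) follows from Lemma~\ref{lem:sep} and \eqref{eq:pilot}.

To audit $f$, consider the functions $\dot\nu_a=(\dot w_a+w_a^\circ\dot q_a)g_a^\circ$, where $\dot w_a\in\R$ and $\dot q_a$ is a quadratic polynomial with $G_a^\circ\dot q_a=0$. By (T3), the bounds \eqref{eq:sep1} and \eqref{eq:sep2} apply to them, after decreasing $o_0$ if needed. Therefore
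\[
|G_1^\circ(f\dot q_1)-G_0^\circ(f\dot q_0)|\lesssim\|\dot\nu_0\|_1+\|\dot\nu_1\|_1\lesssim\|\dot\nu_0+\dot\nu_1\|_1.
\]
By the Hahn--Banach theorem, there is a function $\chi_f$ with $|\chi_f|\le C$ such that $G_1^\circ(f\dot q_1)-G_0^\circ(f\dot q_0)=\int\chi_f(\dot\nu_0+\dot\nu_1)$ for all such choices. It depends only on $f$ and the pilot. Expanding each $G_a$ around $G_a^\circ$ by (T4), we obtain
\[
(G_1-G_0)f=(G_1^\circ-G_0^\circ)f+(M-M^\circ)\chi_f+O(h^2).
\]
Define $\wh D(f)$ by dropping the remainder and replacing $M\chi_f$ with its average over the second half. By Hoeffding's inequality and a union bound, all the errors are $\lesssim h^2+\sqrt{\log n/n}\lel\delta\epsilon_n$.

\subsection{Cumulant coordinates}

Suppose from now on that $\ov(G_0^\circ,G_1^\circ)>o_0$. Lemma~\ref{lem:sep} then implies $\ov(G_0,G_1)\ge o_0/2$. By \eqref{eq:pilot}, some true component has overlap at least $1/8$ with some pilot component. Make the affine change of variables that sends $G_0^\circ$ to $\mathcal N(0,I)$. By (T2), there is a constant $C_2$ such that $M$ belongs to the set $\Theta$ of mixtures whose components $\mathcal N(\mu_a,\Sigma_a)$ satisfy
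\[
\|\mu_a\|+\|\Sigma_a-I\|_F\le C_2,\qquad\Sigma_a\succeq C_2^{-1}I.
\]

We identify a homogeneous polynomial $P(t)$ on $\R^d$ with its symmetric tensor, and give it the Frobenius norm $\|P\|$ and inner product. Put $\|P\|_\infty=\sup_{\|t\|\le1}|P(t)|\le\|P\|$.

Let $\xi$ equal $\xi_1=\sqrt{(1-w)/w}$ with probability $w$, and $\xi_0=-1/\xi_1$ otherwise. Put $\gamma=\xi_0+\xi_1$. Then $\xi^2=\gamma\xi+1$, so the first five cumulants of $\xi$ are $0,1,\gamma,\gamma^2-2,\gamma^3-8\gamma$. The quantities $w,\xi_0,\xi_1$ are smooth functions of $\gamma$. There are unique linear forms $\kappa_1,\ell$ and quadratic forms $\kappa_2,r$ such that the cumulant generating function of $G_a$ is
\begin{equation}\label{eq:param}
\kappa_1+\kappa_2-\ell^2/2+\xi_a(\ell+r-\gamma\ell^2/6).
\end{equation}
We use $\theta=(\kappa_1,\kappa_2,\gamma,\ell,r)$ as the parameter. Exchanging the labels changes the sign of $(\gamma,\ell,r)$.

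Let $\kappa_j$ be the part of degree $j$ of the cumulant generating function of $M$. For $j\le2$, this agrees with the notation in \eqref{eq:param}. Expanding $\log\E\exp\{\xi(\ell+r-\gamma\ell^2/6)\}$ gives
\begin{equation}\label{eq:cum}
\begin{aligned}
\kappa_3&=\ell r,&\kappa_4&=\frac{r^2}2+\frac{\gamma\ell^2r}3-\frac{(\gamma^2+3)\ell^4}{36},\\
\kappa_5&=\frac{\gamma\ell r^2}2-\frac{\ell^3r}3-\frac{\gamma(\gamma^2+2)\ell^5}{180},\qquad&\kappa_6&=\frac{\gamma r^3}6+b_1\ell^2r^2+b_2\ell^4r+b_3\ell^6,
\end{aligned}
\end{equation}
where the $b_i$ are polynomials in $\gamma$. Write $\kappa(\theta)=(\kappa_1,\dots,\kappa_6)$, with the product Euclidean norm.

For $p=(\gamma,x,y)\in\R^3$, let $F_j(p)$ be the expression for $\kappa_j$ with $(\ell,r)$ replaced by $(x,y)$, and put $F=(F_3,\dots,F_6)$. Part (iii) below rests on the six-moment argument of \citet{KMV10}.

\begin{lemma}\label{lem:1d}
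Let $\gamma$ range over a bounded set.
\begin{enumerate}
\item[(i)] We have $|F_3|^{1/3}+|F_4|^{1/4}\asymp|x|+|y|^{1/2}$.
\item[(ii)] The map $p\mapsto(\gamma,F_3,F_4)$ is a local diffeomorphism wherever $(x,y)\ne0$.
\item[(iii)] If $p$ ranges over a compact set on which $(x,y)\ne0$, and $p'$ over a bounded set, then $\min_\pm\|p'\mp p\|\lesssim\|F(p')-F(p)\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $F_3$ and $F_4$ vanish together only if $x=y=0$. Since $F_j(\gamma,ux,u^2y)=u^jF_j(p)$, compactness gives (i). The Jacobian in (ii) is $y^2-\gamma x^2y/3+(\gamma^2+3)x^4/9$, which is a positive definite form in $(x^2,y)$.

For (iii), by compactness it suffices to prove two facts at each $p$ with $(x,y)\ne0$: that $F(p')=F(p)$ implies $p'=\pm p$, and that $\nabla F(p)$ is injective. Let $m_p$ be the univariate mixture density with parameter $p$, mean zero and a large fixed variance. Its components $g_0,g_1$ are distinct. Note that a continuous function with at most six sign changes must vanish if it is orthogonal to all polynomials of degree at most six.

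If $F(p')=F(p)$, then $m_p$ and $m_{p'}$ share six moments, so $m_p=m_{p'}$ by (T6). Distinct Gaussian densities are linearly independent, so $p'=\pm p$.

Suppose next that $\nabla F(p)\dot p=0$. The derivative $\dot m$ of $m_p$ in the direction $\dot p$ is orthogonal to the same polynomials. It is a pointwise limit of difference quotients, so by (T6) it has at most six sign changes. Hence $\dot m=0$. Now $\dot m=q_0g_0+q_1g_1$ with $q_0,q_1$ quadratic, and $g_1/g_0$ is not a rational function. So $q_0=q_1=0$. Thus the weights, means and variances all have zero derivative, and $\dot p=0$.
\end{proof}

\subsection{Dimension-free stability}

Fix a constant $C_3$. In this subsection, all parameters satisfy $|\gamma|+\|\ell\|+\|r\|<C_3$. Fix a base point $\theta$ with $N=\|\ell\|+\|r\|>0$, and a preliminary fit $\wt\theta$. Let $t_0$ be a unit vector maximising $|\wt\kappa_3(t)|^{1/3}+|\wt\kappa_4(t)|^{1/4}$. Let $r_0=\wt r/\|\wt r\|$, with $r_0=0$ if $\wt r=0$. For increments $\dot\theta$ of the parameter and $\dot\kappa$ of the cumulants, define
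\begin{align*}
|\dot\theta|_N&=|\dot\gamma|+N^{-1}(\|\dot\kappa_1\|+\|\dot\kappa_2\|+\|\dot\ell\|+\|\dot r\|),\\
[\dot\kappa]&=\frac{\|\dot\kappa\|}{N^2}+\frac{\|\dot\kappa_3\|_\infty+\|\dot\kappa_4\|_\infty}{N^4}+\frac{|\dot\kappa_5(t_0)|+|\dot\kappa_6(t_0)|+|\langle\dot\kappa_6,r_0^3\rangle|}{N^6}.
\end{align*}
The three numerators in $[\dot\kappa]$ will be controlled at the rates $d/\sqrt n$, $\sqrt{d/n}$ and $1/\sqrt n$, up to logarithms.

\begin{proposition}\label{prop:stab}
There are $c,C>0$, depending only on $C_3$, with the following property. Suppose that $\|\wt\kappa_j-\kappa_j\|\le cN^2$ and $\|\wt\kappa_j-\kappa_j\|_\infty\le cN^4$ for $j=3,4$. Then there is a seminorm $|\cdot|_*\le C[\,\cdot\,]$, determined by $\theta$ and $\wt\theta$, such that every $\theta'$ with $\rho:=|\kappa(\theta')-\kappa(\theta)|_*\le c$ satisfies, after possibly exchanging its labels,
\begin{equation}\label{eq:stab}
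|\theta'-\theta|_N\le C\rho,\qquad|\kappa(\theta')-\kappa(\theta)-\nabla\kappa(\theta)(\theta'-\theta)|_*\le C\rho^2.
\end{equation}
\end{proposition}

\begin{proof}
The forms $\kappa_1,\kappa_2$ are both parameters and cumulants. They are handled by adding $N^{-1}(\|\dot\kappa_1\|+\|\dot\kappa_2\|)$ to the seminorms below, and we omit them. Put $a=\|\ell\|$ and $b=\|r\|$, and define $a',b'$ likewise. Let $c_*$ be a small constant, to be fixed in Case 1.

\medskip\noindent\textbf{Case 1: $a<c_*b$.} Here $N\asymp b$, and the implicit constants do not depend on $c_*$. Take
\[
|\dot\kappa|_*=N^{-2}(\|\dot\kappa_3\|+\|\dot\kappa_4\|)+N^{-3}|\langle\dot\kappa_6,r_0^3\rangle|.
\]
We first show that if $\|\kappa_j'-\kappa_j\|\le c_*b^2$ for $j=3,4$, then
\begin{equation}\label{eq:rough}
a'\lesssim c_*b,\qquad\min_\pm\|r'\mp r\|\lesssim c_*b.
\end{equation}
By \eqref{eq:cum}, we have $\|\kappa_3'\|+\|\kappa_4'-r^2/2\|\lesssim c_*b^2$. At a unit vector $t$ with $\ell'(t)=a'$, it follows that
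\[
-Cc_*b^2\le\kappa_4'(t)\le Cb'^2-a'^4/24.
\]
So $a'^4\lesssim b'^2+c_*b^2$. By (T7),
\[
b^2\lesssim\|\kappa_4'\|\lesssim b'^2+a'^4\lesssim b'^2+c_*b^2,
\]
and hence $b'\gtrsim b$. Applying (T7) to $\kappa_3'=\ell'r'$ gives $a'\lesssim c_*b$. Then $\|\kappa_4'-r'^2/2\|\lesssim c_*b^2$, and so $\|r'-r\|\,\|r'+r\|\lesssim c_*b^2$. The larger factor is at least $b$. This proves \eqref{eq:rough}.

For $c\le c_*/4$, the claim \eqref{eq:rough} applies to both $\wt\theta$ and $\theta'$. For $\wt\theta$, it shows that $r_0$ is within $Cc_*$ of $\pm r/b$. Thus $|\langle r^3,r_0^3\rangle|\gtrsim b^3$ by (T7). For $\theta'$, choose the labels so that $\|r'-r\|\lesssim c_*b$. Put
\[
S_1=\|\ell'-\ell\|/b,\qquad S_2=\|r'-r\|/b,\qquad S_3=|\gamma'-\gamma|,\qquad S=S_1+S_2+S_3.
\]
Every term of $\kappa_4$ and $\kappa_6$ in \eqref{eq:cum}, other than the first, contains $\ell^2$. Therefore
\begin{align*}
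\kappa_3'-\kappa_3&=(\ell'-\ell)r+O(c_*b^2S),\\
\kappa_4'-\kappa_4&=(r'-r)(r'+r)/2+O(c_*b^2S),\\
\kappa_6'-\kappa_6&=(\gamma'-\gamma)r^3/6+O(b^3S_2)+O(c_*b^3S).
\end{align*}
The first two lines and (T7) give $S_1+S_2\lesssim\rho+c_*S$. Pairing the third with $r_0^3$ gives $S_3\lesssim\rho+c_*S$. Fix $c_*$ small enough that $S\lesssim\rho$ follows.

The monomials of $\kappa_3,\kappa_4$ have degree at least two in $(\ell,r)$, and those of $\kappa_6$ have degree at least three. Their Taylor remainders are thus $O(b^2S^2)$ and $O(b^3S^2)$, respectively. This proves \eqref{eq:stab}.

\medskip\noindent\textbf{Case 2: $a\ge c_*b$.} Here $N\asymp a$. Put $\sigma=a+\|r\|_\infty^{1/2}\gtrsim N$, and take
\[
|\dot\kappa|_*=\frac{\|\dot\kappa_3\|}{N^2}+\sum_{j=3,4}\frac{\|\dot\kappa_j\|_\infty}{N\sigma^{j-1}}+\sum_{j=5,6}\frac{|\dot\kappa_j(t_0)|}{N\sigma^{j-1}}.
\]
Let $e=\rho N/\sigma\lesssim\rho$. Define
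\[
p(t)=(\gamma,\ell(t)/\sigma,r(t)/\sigma^2),\qquad p'(t)=(\gamma',\ell'(t)/\sigma,r'(t)/\sigma^2).
\]
Then $|F_j(p(t))-F_j(p'(t))|\le e$ on the unit ball for $j=3,4$, and at $t_0$ for $j=5,6$. By Lemma~\ref{lem:1d}(i), $p'$ is bounded on the unit ball. So $p$ and $p'$ are both $C$-Lipschitz there.

By the same part of the lemma, the function $|\kappa_3|^{1/3}+|\kappa_4|^{1/4}$ has supremum of order $\sigma$ on the unit ball. It differs from its counterpart for $\wt\theta$ by at most $Cc^{1/4}\sigma$. For small $c$, the last two coordinates of $p(t_0)$ therefore form a vector bounded away from zero. Lemma~\ref{lem:1d}(iii) now gives $\|p'(t_0)-p(t_0)\|\lesssim e$, after possibly exchanging the labels of $\theta'$.

By Lemma~\ref{lem:1d}(ii) and compactness, the map $(\gamma,F_3,F_4)$ is uniformly bi-Lipschitz on a ball of constant radius around $p(t_0)$. Hence $\|p'(t)-p(t)\|\lesssim e$ for all $t$ in the unit ball within a small constant distance of $t_0$. This set contains a ball of constant radius. The entries of $p'-p$ are polynomials of degree at most two, so restricting to lines through the centre of that ball extends the bound to the whole unit ball. Thus
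\[
|\gamma'-\gamma|\lesssim e,\qquad\|\ell'-\ell\|\lesssim e\sigma=\rho N,\qquad\|r'-r\|_\infty\lesssim e\sigma^2.
\]
In particular, $a'\gtrsim N$. Applying (T7) to $\ell'(r'-r)=\kappa_3'-\kappa_3-(\ell'-\ell)r$ gives $\|r'-r\|\lesssim\rho N$.

The Taylor remainder of $\kappa_3$ is $(\ell'-\ell)(r'-r)$, which has norm $O(\rho^2N^2)$. On the unit ball, the remainder of $\kappa_j(t)=\sigma^jF_j(p(t))$ is $O(\sigma^je^2)=O(\rho^2N\sigma^{j-1})$. This proves \eqref{eq:stab}.
\end{proof}

\subsection{Estimation and auditing for overlapping components}

\begin{lemma}\label{lem:good}
There is a statistic $W$ of six observations such that, for every $M\in\Theta$ with parameter $\theta$, we have $\E W=\kappa(\theta)$ and $\mathrm{var}\langle W,T\rangle\lesssim\|T\|^2$ for all $T$.
\end{lemma}

\begin{proof}
We use the formula of \citet{G75}. For $j\le6$, let $\omega$ be a primitive $j$-th root of unity, and put $Z=\sum_{i\le j}\omega^iX_i$. The cumulants of $Z^\top t$ of order less than $j$ vanish, and the $j$-th is $j\cdot j!\,\kappa_j(t)$. So $W_j=\mathrm{Re}(Z^{\otimes j})/(j\cdot j!)$ is unbiased for $\kappa_j$.

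Given the latent labels $A_i$, the vector $Z$ is Gaussian. Its mean is bounded, and its Hermitian covariance is bounded in operator norm. For $j\le2$, the conditional variance of $\langle W_j,T\rangle$ is $O(\|T\|^2)$. Its conditional means differ by $O(\|T\|)$, because $\|\Sigma_1-\Sigma_0\|_F\lesssim1$.

For $j\ge3$, we have $\sum_i\omega^{2i}=0$. The pseudo-covariance of $Z$ is then $\sum_i\omega^{2i}(\Sigma_{A_i}-I)$, which is bounded in Frobenius norm. Wick's formula writes the conditional expectation of $|\langle Z^{\otimes j},T\rangle|^2$ as a bounded number of terms. In each term, the two copies of $T$ are contracted separately with means and pseudo-covariances, and are then paired through Hermitian covariances. Each term is therefore $O(\|T\|^2)$.
\end{proof}

By (T8), for any finite set $\mathcal T$ with $\log(n|\mathcal T|)\le cn$, a fresh part of the sample estimates all the numbers $\langle\kappa,T\rangle$, $T\in\mathcal T$, with errors at most
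\begin{equation}\label{eq:mom}
C\|T\|\sqrt{\log(n|\mathcal T|)/n},
\end{equation}
with probability at least $1-n^{-3}$. Put $h_0=\sqrt{\log n/n}$.

\medskip\noindent\textbf{Step 1: two fits.} The set $\kappa(\Theta)$ is a Lipschitz image of a bounded set of dimension $O(d^2)$. It therefore has a $1/n$-net with log-cardinality $O(d^2\log n)$. Let $\mathcal T_1$ consist of the normalised differences of the net points. Let $\mathcal T_2$ consist of $t^{\otimes3}$ and $t^{\otimes4}$, for $t$ in a $1/n$-net of the unit sphere.

Apply \eqref{eq:mom} to $\mathcal T_1$ and to $\mathcal T_2$ on the second part of the sample. Let $\mathcal C$ be the set of parameters in $\Theta$ that agree with these estimates within the stated errors. It contains the true parameter $\theta^\star$. Any two of its members satisfy
\[
\|\kappa-\kappa'\|\lesssim dh_0,\qquad\|\kappa_j-\kappa_j'\|_\infty\lesssim\sqrt d\,h_0,\quad j=3,4.
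\]
Choose $\wt\theta\in\mathcal C$, which determines $t_0$ and $r_0$. On the third part, estimate $\kappa_5(t_0)$, $\kappa_6(t_0)$ and $\langle\kappa_6,r_0^3\rangle$ within $Ch_0$. Choose $\wh\theta\in\mathcal C$ that agrees with these three estimates within that error; $\theta^\star$ is one such point.

Take $C_3$ large enough to cover $\Theta$. Suppose that one of $\wh\theta,\theta^\star$ has $N\ge c_1\delta$, where $c_1$ is fixed in Step 2, and take it as the base point. Since $2\sqrt d/N^4\le d/N^2+1/N^6$,
\begin{equation}\label{eq:rho}
[\kappa(\wh\theta)-\kappa(\theta^\star)]\lesssim h_0\Big(\frac d{N^2}+\frac{\sqrt d}{N^4}+\frac1{N^6}\Big)\lel\sqrt{\epsilon_n}\,\frac{\delta^2}{N^2}.
\end{equation}
By the hypothesis on $\epsilon_n$, this is as small as we wish. The same bound verifies the conditions on $\wt\theta$. So Proposition~\ref{prop:stab} applies, with the other point as $\theta'$.

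\medskip\noindent\textbf{Step 2: the decision.} On $\Theta$ we have $\|G_1-G_0\|_1\lesssim N$, by (T1) and \eqref{eq:param}. Choose $c_1$ so that $N\le2c_1\delta$ implies $\|G_1-G_0\|_1\le\delta$.

If $N(\wh\theta)<c_1\delta$, issue certificate (a). It is correct, since $N(\theta^\star)>2c_1\delta$ would give $N(\wh\theta)\ge N(\theta^\star)/2$ by \eqref{eq:stab}.

Otherwise return $\wh\theta$, and take it as the base point, with $\theta'=\theta^\star$. By \eqref{eq:stab}, \eqref{eq:param} and (T1), the weight has error $O(\rho)$ and the components have error $O(N\rho)$. Together with \eqref{eq:rho}, this gives (b).

\medskip\noindent\textbf{Step 3: the audit.} Put $D_f(\theta)=(G_1-G_0)f$, computed at $\theta$. By \eqref{eq:param}, an increment $\dot\theta$ with $|\dot\theta|_N\le1$ changes $(\mu_a,\Sigma_a)$ by a linear term of size $O(N|\dot\theta|_N)$ and a remainder of size $O(N|\dot\theta|_N^2)$. By (T4), there is then a linear functional $L_f$, determined by $f$ and $\wh\theta$, with
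\[
|L_f\dot\theta|\lesssim N|\dot\theta|_N,\qquad D_f(\theta^\star)=D_f(\wh\theta)+L_f(\theta^\star-\wh\theta)+O(N\rho^2).
\]
Apply the first bound in \eqref{eq:stab} to $\theta'=\wh\theta+u\dot\theta$, and let $u\to0$. No exchange of labels can occur, because $N>0$. We obtain $|\dot\theta|_N\lesssim|\nabla\kappa(\wh\theta)\dot\theta|_*$. By the Hahn--Banach theorem, there is $T_f$ such that, for all $\dot\theta$ and $\dot\kappa$,
\[
L_f\dot\theta=\langle\nabla\kappa(\wh\theta)\dot\theta,T_f\rangle,\qquad|\langle\dot\kappa,T_f\rangle|\lesssim N|\dot\kappa|_*.
\]
Since $|\dot\kappa|_*\lesssim N^{-6}\|\dot\kappa\|$, we have $\|T_f\|\lesssim N^{-5}$. The second bound in \eqref{eq:stab} gives
\[
D_f(\theta^\star)=D_f(\wh\theta)+\langle\kappa(\theta^\star)-\kappa(\wh\theta),T_f\rangle+O(N\rho^2).
\]
Define $\wh D(f)$ by dropping the remainder and estimating $\langle\kappa(\theta^\star),T_f\rangle$ on the second half of the sample. By \eqref{eq:mom} and \eqref{eq:rho}, all the errors are $\lesssim N^{-5}h_0+N\rho^2\lel\delta\epsilon_n$. This completes the proof of Theorem~\ref{thm:audit}. \qed

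\section{Proofs for fairness and excess risk control}\label{app:risk}

\subsection{From total variation to relative error}

Condition \eqref{eq:close} is stronger than closeness in total variation. For Gaussians and their mixtures, it costs only logarithmic factors.

\begin{lemma}\label{lem:rel}
Let $n$ be large, let $L=\log n$, and let $c$ be small. Suppose that $1/n\le h\le c/L$ and $|g|\le1$.
\begin{enumerate}
\item[(i)] If $G,G'$ are Gaussian and $\|G-G'\|_1\le h$, then $|(G-G')g|\lel hG|g|+n^{-2}$.
\item[(ii)] Suppose that $\|M-M'\|_1\le h$, and that all four components of these mixtures are within $c/L$ of $G_0$ in $\|\cdot\|_1$. Then $|(M-M')g|\lel hM|g|+n^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By (T1), (T3) and (T4), we have $|\log(\mathrm dG'/\mathrm dG)|\lesssim hL$ outside a set of $G$-measure $n^{-4}$. That set contributes $O(n^{-2})$, by the Cauchy--Schwarz inequality.

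(ii) We first prove a one-dimensional inequality, using an ascending chain of ideals as in \citet{NY99}. Let $\Phi=\sum_{i\le4}c_ie^{T_i}$, where $|c_i|\le1$ and the $T_i$ are real trigonometric polynomials of degree at most two, bounded by one. We claim that, for an absolute constant $k$,
\begin{equation}\label{eq:remez}
|\Phi(0)|\lesssim L^k\int_{\mathcal I}|\Phi|,\qquad\mathcal I=[\pi/2-1/L,\pi/2].
\end{equation}
Since $T_i^{(5)}=-5T_i'''-4T_i'$, each derivative $\Phi^{(j)}$ is a fixed polynomial $P_j$ in the twenty bounded functions $c_ie^{T_i},T_i',\dots,T_i^{(4)}$. By Hilbert's basis theorem, some $P_k$ lies in the ideal generated by $P_0,\dots,P_{k-1}$. Hence $|\Phi^{(k)}|\lesssim\sum_{j<k}|\Phi^{(j)}|$ everywhere.

Let $H=\sum_{j<k}|\Phi^{(j)}(\pi/2)|$. Gr\"onwall's inequality bounds $|\Phi|$ and $|\Phi^{(k)}|$ by $CH$ on $[0,\pi/2]$. The Taylor polynomial of degree $k-1$ at $\pi/2$ has mean absolute value $\gtrsim HL^{1-k}$ on $\mathcal I$, by rescaling and equivalence of norms. The remainder there is $O(HL^{-k})$. This proves \eqref{eq:remez}.

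Now assume that $G_0=\mathcal N(0,I)$. Write $\Lambda=\mathrm d(M-M')/\mathrm dG_0=\sum_{i\le4}c_ie^{q_i}$. By (T1) and (T4), the $q_i$ are quadratic with $L^2(G_0)$-norm $O(c/L)$, and $\|\Lambda\|_{L^2(G_0)}\lesssim1$.

Let $x,x'$ be independent with law $G_0$, and put $x_u=x\cos u+x'\sin u$. Each $T_i(u)=q_i(x_u)$ is a trigonometric polynomial of degree at most two. Its supremum is controlled by its values at five equally spaced points, and each value has the law of $q_i(x)$. By (T3), the event $\mathcal E$ that all the $T_i$ are bounded by one has probability at least $1-n^{-4}$.

Outside a set of $x$ of measure $2n^{-4}$, we have $\prob(\mathcal E\mid x)\ge1/2$. For such $x$, averaging \eqref{eq:remez} over $x'$ gives
\[
|\Lambda(x)|\lesssim\Lambda^*(x):=L^k\int_{\mathcal I}\E\{|\Lambda(x_u)|\mid x\}\,\mathrm du.
\]
On $\mathcal I$ we have $0\le\cos u\le1/L$. Nelson's inequality in (T3), followed by interpolation between $L^1$ and $L^2$, gives
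\[
\|\Lambda^*\|_{L^{1+L}(G_0)}\le L^k\|\Lambda\|_{L^{1+1/L}(G_0)}\lesssim L^kh^{1-2/(L+1)}\lesssim L^kh.
\]
By Markov's inequality, $|\Lambda|\lesssim L^kh$ outside a set of $G_0$-measure $3n^{-4}$. We conclude as in (i), using $G_0\le M/C_p$.
\end{proof}

\begin{lemma}\label{lem:density}
In the setting of Theorem~\ref{thm:audit}, with a larger constant $C$, there is an estimate $\wh M$ with the following property. With probability at least $1-2n^{-2}$, we have $|(\wh M-M)g|\lel\sqrt{\epsilon_n}\,M|g|+n^{-2}$ for all $|g|\le1$.
\end{lemma}

\begin{proof}
Run Theorem~\ref{thm:audit} at the tolerance $\delta'=c'/\log n$, with $c'$ small. Note that $\epsilon_n(d,\delta')\lel\epsilon_n(d,\delta)$. In case (b), take the fitted mixture and apply Lemma~\ref{lem:rel}(i) to each component. In case (a), take any mixture $\wh M$ within $h$ of the pilot in \eqref{eq:pilot} whose components are within $\delta'$ of each other; $M$ is one such mixture. All four components of $M$ and $\wh M$ are within $2\delta'+2h$ of $G_0$, so Lemma~\ref{lem:rel}(ii) applies.
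\end{proof}

\subsection{Proofs of Theorems~\ref{thm:fair} and~\ref{thm:risk}}

If $C_0\epsilon_n\log^{C_0}n>1$, then $\wh f=0$ is fair and the risk bounds are trivial. Otherwise $n$ is large. Condition on $\Pi$ and on the labels. With probability at least $1-n^{-2}$, each subsample contains at least $cn$ points of each class, and $|\wh\pi_y-\pi_y|\lesssim\sqrt{\log n/n}$.

We work on $\R^d$ with the laws of the scores, and we label the groups as in Theorem~\ref{thm:audit}. Recall that $M_y,P_{a,y}\le Q/C_p$. On an event of probability at least $1-1/n$, the following hold with some $z\lel\sqrt{\epsilon_n}$.
\begin{itemize}
\item The first bound in \eqref{eq:close} holds, by Lemma~\ref{lem:density}.
\item In case (a), every classifier based on the scores is $\delta$-fair.
\item In case (b), the second bound in \eqref{eq:close} holds, by Lemma~\ref{lem:rel}(i). Moreover, $|\wh D_k-Vf_k|\le\epsilon_D$ for all $k$, if $C_1$ is large.
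\end{itemize}
For large $C_0$, we have $z\le1/8$ and $\epsilon_D\le\delta/4$. Thus $\wh f$ is $\delta$-fair and satisfies \eqref{eq:cal}, by \eqref{eq:uncon} in case (a) and by Lemma~\ref{lem:cal} in case (b). This proves Theorem~\ref{thm:fair}.

Let $f$ in \eqref{eq:cal} be the best $\delta$-fair classifier based on the scores. The bound $Q|\wh f-f|\le1$ gives the first claim of Theorem~\ref{thm:risk}. Under Assumption~\ref{a:margin}, apply \eqref{eq:margin} to both $\wh f$ and $f$. With $E=R(\wh f)-R^\star_\delta$, we obtain
\begin{equation}\label{eq:self}
E\le\app(\Pi)+Cz\big\{\sqrt E+\sqrt{\app(\Pi)}\big\}+9z^2+\frac{16\epsilon_D}\delta+\frac{24}{n\delta}.
\end{equation}
The second term is at most $E/4+\app(\Pi)/2+Cz^2$. Rearranging gives the second claim. \qed

\subsection{Proof of Corollary~\ref{cor:fun}}

We may assume that $C\epsilon_n^{\mathrm{fun}}\log^Cn\le1$ for a large $C$, so that $d$ is large. Since $\epsilon_n\lesssim\epsilon_n^{\mathrm{fun}}$, it suffices to bound $\app(\Pi)$. Let $J=\lfloor cd\rfloor$, with $c$ so small that $\lambda_{d+1}\le\lambda_J/8$.

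\medskip\noindent\textbf{Step 1: empirical eigenfunctions.} The vector $(X_2-X_1)/\sqrt2$ has covariance $K$. It is sub-Gaussian in the sense of (T9), being a Gaussian mixture with weights at least $C_p^2$. Put $K_J=K+\lambda_JI$. Since $\tr(K_J^{-1}K)\lesssim J$, (T9) gives, with probability at least $1-1/n$,
\[
\eta:=\|K_J^{-1/2}(\wh K-K)K_J^{-1/2}\|_{\mathrm{op}}\lesssim\sqrt{J\log n/n}.
\]
In particular, $\eta\le1/4$. Then $\wh K\preceq2K+\lambda_JI/4$, so $\wh\lambda_{d+1}\le\lambda_J/2$. Also $K_J\preceq2(\wh K+\lambda_JI)$.

For $j\le J$, let $v_j$ be the component of $\phi_j$ orthogonal to $e_1,\dots,e_d$. Then
\[
\tfrac12\lambda_j\|v_j\|^2\le\langle v_j,(\lambda_jI-\wh K)v_j\rangle=\langle v_j,(K-\wh K)\phi_j\rangle\le\eta\sqrt{2\lambda_j}\,\|K_J^{1/2}v_j\|,
\]
and $\|K_J^{1/2}v_j\|^2\le3\lambda_j\|v_j\|^2$. It follows that $\langle v_j,Kv_j\rangle\lesssim\eta^2\lambda_j$. The variables $\wt\zeta_j=\lambda_j^{-1/2}\langle X-\E X,\phi_j-v_j\rangle$ are functions of $\Pi X$, and
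\begin{equation}\label{eq:scores}
Q\sum_{j\le J}(\wt\zeta_j-\zeta_j)^2\lesssim J\eta^2\lesssim J^2\log n/n.
\end{equation}

\noindent\textbf{Step 2: posterior probabilities.} Let $q_{a,y}$ be the log-density of $(\zeta_j)$ under $P_{a,y}$, relative to independent standard normal variables. It is given by \eqref{eq:llr}. Let $q^J_{a,y}$ be the same expression with $\nu$ and $T$ truncated to the first $J$ coordinates.

The coefficients in \eqref{eq:llr} are Lipschitz in $(\nu,T)$. So Assumption~\ref{a:smooth} gives $Q|q_{a,y}(\zeta)-q^J_{a,y}(\zeta)|\lesssim J^{-s}$. The coefficients of $q^J_{a,y}$ are bounded in Euclidean and Frobenius norm. So \eqref{eq:scores} and the Cauchy--Schwarz inequality give $Q|q^J_{a,y}(\zeta)-q^J_{a,y}(\wt\zeta)|\lel J/\sqrt n$. Applying (T3) under each of the four Gaussian laws, we find that
\[
\max_{a,y}|q_{a,y}(\zeta)-q^J_{a,y}(\wt\zeta)|\lel d^{-s}+d/\sqrt n
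\]
outside a set of $Q$-measure $n^{-2}$.

The densities $\mathrm dU/\mathrm dQ$ and $\mathrm dV/\mathrm dQ$ are linear combinations, with bounded coefficients, of the posterior probabilities $\pi_{a,y}e^{q_{a,y}}/\sum\pi_{a',y'}e^{q_{a',y'}}$. These are bounded Lipschitz functions of $(q_{a,y})$. Replace $q_{a,y}(\zeta)$ by $q^J_{a,y}(\wt\zeta)$ in both densities. This defines signed measures whose $Q$-densities are functions of $\Pi X$. They satisfy \eqref{eq:close} with $z\lel(d^{-s}+d/\sqrt n)/\delta$.

Apply Lemma~\ref{lem:cal} to these measures, with the exact disparities, $\epsilon_D=0$ and $f=f^\star$. It yields a $\delta$-fair function of $\Pi X$. Using \eqref{eq:margin} as in \eqref{eq:self}, we obtain $\app(\Pi)\lesssim z^2+1/(n\delta)\lel\epsilon_n^{\mathrm{fun}}$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We treat the two terms of each rate separately.

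\subsection{Common structure}\label{app:common}

Let $Y$ be uniform on $\{0,1\}$ and independent of $(A,Z_1,Z_2,\dots)$. The features are
\[
x_1=Y+Z_1,\qquad x_2=Y-1+Z_2,\qquad x_j=Z_j\quad(j\ge3).
\]
Given $A$, the three blocks $Z_1$, $Z_2$ and $(Z_j)_{j\ge3}$ are independent and Gaussian, with $Z_1\sim\mathcal N(0,1)$ and $\mathrm{var}(Z_2\mid A)\ge1/2$. In particular, the covariances do not depend on $Y$.

\medskip\noindent\textbf{Margin.} Let $x'=(x_j)_{j\ge2}$, let $\Lambda(x')$ be the likelihood ratio of $x'$ for class $1$ against class $0$, and put $\varpi=\prob(Y=1\mid x)$. For any $\tau$, we have $\psi_\tau=\varpi\,b(x')-1$, where $b=2-2\tau\,\mathrm dV/\mathrm dM_1$ does not depend on $x_1$. Given $x'$, the event $|\psi_\tau|\le z\le1/2$ confines $\log\varpi$ to an interval of length at most $3z$.

We have $\partial\log\varpi/\partial x_1=(1+\Lambda e^{x_1-1/2})^{-1}$. So the conditional density of $\log\varpi$ is at most $C(1+\Lambda)$. Joint convexity of the $\chi^2$-divergence gives $Q\Lambda\le e^2$. Hence Assumption~\ref{a:margin} holds, for every $\tau$, with an absolute constant.

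\medskip\noindent\textbf{The multiplier.} Let $P_y^\circ$ be the law of $x$ given $Y=y$ when all the $Z_j$ are independent standard normal variables. The Bayes rule in this reference model is $f^\circ=\ind\{x_1+x_2>0\}$. Put $\beta=P_1^\circ(f^\circ x_2)>0$ and $\Delta=2\delta/\beta$. Both constructions below have a perturbation size $\eta\le\eta_0$, and satisfy
\begin{equation}\label{eq:common}
\|M_y-P_y^\circ\|_1\lesssim\Delta,\qquad\|V-2\Delta x_2P_1^\circ\|_1\lesssim\Delta(\Delta+\eta).
\end{equation}
For small $\delta_0$ and $\eta_0$, every $\delta$-fair $f$ then has $P_1^\circ(fx_2)\le\beta/2$. By the Cauchy--Schwarz inequality, $P_1^\circ|f-f^\circ|\ge\beta^2/4$. The margin condition of the reference model and \eqref{eq:common} now give $R^\star_\delta\ge R(f^\circ)+c$. Since $0<\DO(f^\circ)\lesssim\delta$, taking $f=f^\circ$ in \eqref{eq:identity} shows that
\begin{equation}\label{eq:tau}
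c/\delta\le\tau^\star\le1/\delta.
\end{equation}

\noindent\textbf{Embedding.} Within each construction, the marginal mean and covariance of $x$ are the same for all the models compared. The covariance is the identity, apart from a well-conditioned block for $(x_1,x_2)$. Centre and whiten that block to obtain $(\zeta_j)$, and put $X=\sum_jj^{-\alpha/2}\zeta_j\phi_j$ for a fixed orthonormal basis. Then $\lambda_j=j^{-\alpha}$. For large $C_L$, only the tail bounds with $J\ge2$ in Assumption~\ref{a:smooth} remain to be checked. For setting 1, we keep the first $d$ coordinates.

\subsection{The term \texorpdfstring{$n^{-1/2}\delta^{-6}$}{of order root n}}

Let $y_*>0$ satisfy $y_*^2=z_*:=(3+2\sqrt6)/45$, which is a root of $135z^2-18z-1$. Put $p_*=(0,1,y_*)$. Near $p_*$, the level set of $(F_3,F_4)$ through $p_*$ is a curve $p(x)=(\gamma(x),x,y_*/x)$, by the implicit function theorem. Differentiating the equation for $F_4$ twice at $x=1$ gives
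\[
\gamma'=\frac{1+3z_*}{y_*}\approx3.64,\qquad\gamma''=\frac{1-15z_*+\gamma'^2/6}{y_*}\approx1.38.
\]
Along the curve, at $x=1$,
\begin{align*}
\frac{\mathrm dF_5}{\mathrm dx}&=\gamma'\Big(\frac{z_*}2-\frac1{90}\Big)-\frac{2y_*}3=\frac{135z_*^2-18z_*-1}{90y_*}=0,\\
\frac{\mathrm d^2F_5}{\mathrm dx^2}&=\gamma''\Big(\frac{z_*}2-\frac1{90}\Big)-\gamma'\Big(z_*+\frac19\Big)-\frac{2y_*}3<0.
\end{align*}
For small $\eta$, there are therefore points $p=p(1-\eta)$ and $p'=p(1+\eta+O(\eta^2))$ with the same values of $F_3,F_4,F_5$. The gap between the component means is $\mu(p)=x\sqrt{\gamma^2+4}$. Along the curve, it has value $2$ and derivative $2$ at $x=1$. Hence $\mu(p')=(1+\eta')\mu(p)$, with $\eta'\asymp\eta$.

For a point $(\gamma,x,y)$, let $Z_2$ follow the univariate mixture \eqref{eq:param} with mean $0$, variance $1$ and parameter $(\gamma,\Delta x,\Delta^2y)$, with $A$ as its latent label. Let the other $Z_j$ be independent standard normal variables. The points $p$ and $p'$ define two models. Both satisfy $\pi_{a,y}\ge1/5$, Assumption~\ref{a:smooth} and \eqref{eq:common}.

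Taylor expansion in $\Delta$ gives $V=\Delta\mu(p)x_2P_1^\circ+\Delta^2E_{p,\Delta}$, where $E_{p,\Delta}$ is bounded and Lipschitz in $p$ in the norm $\|\cdot\|_1$. Hence $\|V'-(1+\eta')V\|_1\lesssim\eta\Delta^2$. If $f$ is $\delta$-fair in the second model, then
\[
Vf\le\frac{\delta+C\eta\Delta^2}{1+\eta'}\le\delta(1-c\eta).
\]
By \eqref{eq:identity} and \eqref{eq:tau}, its excess risk in the first model is at least $c\eta$.

Let $\mathcal L(p,\Delta)$ be the density of $Z_2$ relative to $\mathcal N(0,1)$. Near $(p_*,0)$, it is a smooth map into $L^4(\mathcal N(0,1))$, and $1/\mathcal L$ is bounded in $L^2(\mathcal N(0,1))$. Its Hermite coefficient of order $j\le5$ is $\Delta^j$ times a polynomial in $F_3,F_4,F_5$, and that of order $j\ge6$ is $\Delta^j$ times a function of $p$. So $\mathcal L(p,\Delta)-\mathcal L(p',\Delta)$ and its first five $\Delta$-derivatives vanish at $\Delta=0$. Its sixth derivative is $O(\eta)$. By Taylor's formula and the Cauchy--Schwarz inequality, the $\chi^2$-divergence between the two laws of $(X,Y)$ is $O(\eta^2\Delta^{12})$.

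Take $\eta=c\{1\wedge(n^{-1/2}\delta^{-6})\}$. The probability of any event then differs by at most $1/2$ between the two sample laws. So either $\wh f$ is unfair in the second model with probability at least $1/4$, or it has excess risk at least $c\eta$ in the first model with probability at least $1/4$.

If $A$ is observed, the divergence per observation is $O(\eta^2)$, and we take $\eta=cn^{-1/2}$.

\subsection{The dimension and smoothness terms}

Let $\xi=2A-1$ be uniform on $\{-1,1\}$, and let $Z_2\mid A\sim\mathcal N(\xi\Delta,1)$. The next $2k$ coordinates form two vectors $\mathbf u,\mathbf v\in\R^k$. Given $A$, these are jointly Gaussian and marginally standard, with cross-covariance $\xi\varrho O$. Here $O\in SO(k)$ and $\varrho=\eta\Delta/\sqrt k$. The remaining coordinates are independent standard normal variables. Then \eqref{eq:common} holds by (T1). Assumption~\ref{a:smooth} holds if $\eta\Delta\le ck^{-s}$.

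Under Haar measure, $\prob(\tr O\ge k/2)\le e^{-ck^2}$ for $k\ge3$, by concentration on $SO(k)$ \citep[Chapter 5]{M19}. A maximal family with pairwise Frobenius distances at least $\sqrt k$ therefore has at least $e^{ck^2}$ members. We let $O$ range over such a family.

\medskip\noindent\textbf{Separation.} The models are orthogonal images of one another, so they share a multiplier $\tau^\star$. Put $B_O=\varrho\,\mathbf u^\top O\mathbf v/(1-\varrho^2)$ and $S_O=\Delta x_2+B_O$. Let $\bar P$ be $P_1^\circ$ with the variances of $\mathbf u,\mathbf v$ changed to $1-\varrho^2$. With $c_\varrho=e^{-\Delta^2/2}(1-\varrho^2)^{k/2}\ge1/2$, direct calculation gives
\[
\frac{\mathrm dP_{a,1}}{\mathrm d\bar P}=c_\varrho e^{\xi S_O},\qquad\frac{\mathrm dP_{a,0}}{\mathrm d\bar P}=c_\varrho e^{-x_1-x_2}e^{\xi(S_O+\Delta)}.
\]
Hence $Q\ge\bar P/4$ in every model, and the fair Bayes classifier is
\[
f_O^\star=\ind\{e^{-x_1-x_2}<\Psi(S_O)\},\qquad\Psi(S)=\frac{\cosh S-4\tau^\star\sinh S}{\cosh(S+\Delta)}.
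\]
For $|S|\le\delta/10$, the bounds \eqref{eq:tau} give $\Psi(S)\in[1/2,3/2]$ and
\[
\Psi'(S)=-\frac{4\tau^\star\cosh\Delta+\sinh\Delta}{\cosh^2(S+\Delta)}\le-\frac c\delta.
\]
For $O\ne O'$ in the family, we have $\bar PB_O^2=\eta^2\Delta^2$ and $\bar P(B_O-B_{O'})^2\ge\eta^2\Delta^2$. Consider the event
\[
|B_O-B_{O'}|\ge\eta\Delta/2,\qquad\max\{|B_O|,|B_{O'}|,|\Delta x_2|\}\le\delta/20.
\]
For small $\eta_0$, it has $\bar P$-probability at least $c$. This follows from (T3), the Paley--Zygmund and Chebyshev inequalities, and the independence of $x_2$. On this event, the two classifiers threshold $x_1$ at bounded points that are at least $c\eta$ apart. Thus $\bar P|f_O^\star-f_{O'}^\star|\ge c\eta$. By \eqref{eq:margin}, a classifier that is $\delta$-fair and has excess risk less than $c'\eta^2$ therefore determines $O$.

\medskip\noindent\textbf{Information.} Let $L_\xi$ be the density of $(\mathbf u,\mathbf v)$ given $\xi$, relative to the standard normal law. Under the standard normal law, $\E L_\xi L_{\xi'}=(1-\xi\xi'\varrho^2)^{-k}$. The density of $(X,Y)$ relative to the model with $\varrho=0$ is
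\[
\frac{L_1+L_{-1}}2+\tanh(\Delta Z_2)\,\frac{L_1-L_{-1}}2.
\]
Its $\chi^2$-divergence is thus $\lesssim(k\varrho^2)^2+\Delta^2k\varrho^2\lesssim\eta^2\delta^4$. By Fano's inequality, every estimator of $O$ errs with probability at least $1/2$ for some $O$, provided that $k\ge k_0$ and $n\eta^2\delta^4\le ck^2$. Here $k_0$ is an absolute constant. Under these conditions, the lower bound holds with $\eta^2$ in place of $\epsilon$.

\medskip\noindent\textbf{Choice of parameters.} In setting 1, take $k=\lfloor d/2\rfloor-1$ and $\eta^2=c\{1\wedge d^2/(n\delta^4)\}$. If this $k$ is less than $k_0$, the first term of $\epsilon_n$ already dominates. In setting 2, take $k=k_0\vee\lceil(n\delta^2)^{1/(2s+2)}\rceil$ and $\eta=c\{1\wedge(k^{-s}/\delta)\}$. In setting 3, the divergence per observation is $O(k\varrho^2)=O(\eta^2)$, and we take $k=k_0\vee\lceil n^{1/(2s+2)}\rceil$ and $\eta=ck^{-s}$. \qed

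\section{Technical lemmas}\label{app:tech}

We collect the known results used above. All constants are free of the dimension. For $G=\mathcal N(\mu,\Sigma)$ and $G'=\mathcal N(\mu',\Sigma')$, put
\[
\dist(G,G')=\|\Sigma^{-1/2}(\mu'-\mu)\|+\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F.
\]
\begin{enumerate}
\item[(T1)] We have $\|G-G'\|_1\asymp1\wedge\dist(G,G')$ \citep{DMR18,AAL23}.

\item[(T2)] For each $u>0$, there is $u'>0$ such that $\ov(G,G')\wedge\ov(G',G'')\ge u$ implies $\ov(G,G'')\ge u'$. Indeed, the affinity $\mathfrak a=\int\sqrt{gg'}$ satisfies $\mathfrak a^2/2\le\ov(G,G')\le\mathfrak a$ and
\[
-\log\mathfrak a=\frac14(\mu-\mu')^\top(\Sigma+\Sigma')^{-1}(\mu-\mu')+\frac12\sum_i\log\frac{1+l_i}{2\sqrt{l_i}},
\]
where the $l_i$ are the eigenvalues of $\Sigma^{-1}\Sigma'$. So the overlap is bounded below exactly when $\dist(G,G')$ and $\dist(G',G)$ are bounded above. The latter property is transitive.

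\item[(T3)] Let $q$ be a polynomial of degree at most two in Gaussian variables, or an $L^2$-limit of such polynomials. Then $\|q\|_{L^p}\le Cp\|q\|_{L^1}$ for $p\ge1$, and $\prob(|q|>u\|q\|_{L^1})\le Ce^{-cu}$. For independent standard normal vectors $x,x'$, Nelson's inequality states that
\[
\big\|\E\{g(\varrho x+\sqrt{1-\varrho^2}\,x')\mid x\}\big\|_{L^p}\le\|g\|_{L^{p'}}\quad\text{if }1<p'\le p\text{ and }\varrho^2\le\frac{p'-1}{p-1}.
\]
See \citet[Chapters 5 and 6]{J97}.

\item[(T4)] Put $B=I-(I+T)^{-1}$ and $b=(I+T)^{-1}\nu$. The log-density of $\mathcal N(\nu,I+T)$ relative to $\mathcal N(0,I)$ is
\begin{equation}\label{eq:llr}
q(x)=\frac12\sum_{j,k}B_{jk}(x_jx_k-\ind\{j=k\})+b^\top x-\frac12b^\top\nu+\frac12\tr\{B-\log(I+T)\}.
\end{equation}
This also holds in infinite dimensions, for $\nu\in\ell^2$ and $T$ Hilbert--Schmidt with $I+T\succeq cI$. On bounded sets with $I+T\succeq cI$, the matrix $B$, the vector $b$ and the constant term are Lipschitz in $(\nu,T)$. Suppose that $e=\|\nu\|+\|T\|_F$ is small, and put $\dot q=\nu^\top x+(x^\top Tx-\tr T)/2$. Then \eqref{eq:llr} and (T3) give $\|q\|_{L^2}+\|\dot q\|_{L^2}\lesssim e$ and $\|\exp(q)-1-\dot q\|_{L^2}\lesssim e^2$.

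\item[(T5)] Any mixture of two Gaussians on $\R^d$ can be learnt within $h$ in total variation, with probability at least $1-\eta$, from $d^2h^{-2}\,\mathrm{polylog}\{d/(h\eta)\}$ observations \citep{A20}.

\item[(T6)] A nonzero linear combination of four univariate Gaussian densities with distinct variances has at most six zeros \citep{KMV10}. Strict sign changes persist under small perturbations. Hence every combination of four Gaussian densities, and every pointwise limit of such combinations, has at most six sign changes.

\item[(T7)] Homogeneous polynomials of bounded degree satisfy $c\|P\|\,\|P'\|\le\|PP'\|\le\|P\|\,\|P'\|$ \citep{BBEM90}.

\item[(T8)] Take $n$ independent copies of a real random variable with variance at most $v$, and let $1\le\log(1/\eta)\le cn$. The median-of-means estimator has error at most $C\sqrt{v\log(1/\eta)/n}$, with probability at least $1-\eta$ \citep[e.g.][]{LM19}.

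\item[(T9)] Let $Z$ be a centred vector in a separable Hilbert space, with trace-class covariance $\Sigma$. Suppose that the sub-Gaussian norm of $\langle Z,v\rangle$ is at most $C\langle v,\Sigma v\rangle^{1/2}$ for all $v$. Put $r=\tr\Sigma/\|\Sigma\|_{\mathrm{op}}$. If $u\ge1$ and $r+u\le n$, then the sample covariance of $n$ copies satisfies $\|\wh\Sigma-\Sigma\|_{\mathrm{op}}\lesssim\|\Sigma\|_{\mathrm{op}}\sqrt{(r+u)/n}$, with probability at least $1-e^{-u}$ \citep{KL17}.
\end{enumerate}

\end{document}
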